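# The Oracle Complexity of Distributionally Robust Optimization with Unbalanced Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

In Distributionally Robust Optimization (DRO) with an Unbalanced Optimal Transport (UOT) penalty, every sample gradient requires an inner maximization. We ask how many of these maximizations are needed. Existing bounds grow linearly with the sample size or exponentially with the magnitude of the loss. We show that the answer is set by the geometry of the sample space. For a metric cost on a compact connected space and convex Lipschitz losses, the optimal number is $\inf_{r>0}\{N(\beta r)+e^rT\}$, up to polylogarithmic factors. Here $N$ is the packing number of the space, $\beta$ is the price of reweighting, and $T$ is the cost of non-robust optimization. The upper bound comes from a trust-region method that constrains the loss at adaptively chosen landmarks. We also show that methods that fix their samples in advance have complexity $DT$, up to one logarithm, where $D$ is the maximum diversity of the space. In fixed dimension, adaptive sampling therefore turns a product into a sum.

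## 1 Introduction

Consider a learner who holds data $\zeta_1,\dots,\zeta_n\in\Xi$ and must choose a decision $\theta\in\Theta$ under distribution shift and contamination. Wang, Shen, Zavlanos and Johansson [1] propose to guard against an adversary who first reweights the data, at a Kullback–Leibler (KL) price $\beta$, and then transports it. Closely related discrepancies appear in [2, 3], and their statistical properties are studied in [4]. With a penalty coefficient $\lambda$, the problem reduces to minimizing an average of exponentials. Each exponent is the value of a maximization over $\Xi$, and solving it is usually the expensive step.

Suppose that the loss is convex and $G$-Lipschitz in $\theta$, that $\Theta$ has diameter $R$, and that the target accuracy is $\epsilon$. Without reweighting, the stochastic sub-gradient method needs $O(T)$ inner maximizations, where $T=(GR/\epsilon)^2$; see [5] for this approach and [6] for recent oracle-based methods for balanced transport. With reweighting, a few samples may carry most of the objective. The method of [1] samples uniformly. With the best step size, its analysis gives $O(e^{2(B-J^*)/(\lambda\beta)}T)$ maximizations, where $B$ bounds the loss and $J^*$ is the optimal robust risk.

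General methods for divergence-based DRO avoid this exponential but pay for the sample size [7]. The best such bound that we know is $\tilde O(n(GR/\epsilon)^{2/3}+T)$ [8], and its first term is unavoidable when minimizing the maximum of $n$ unrelated losses [9]. Bounds free of $n$ are available for CVaR and $\chi^2$ penalties [10], which restrict the weights much more than KL does. None of these results uses the transport step, which forces nearby samples to receive comparable weights whatever the loss.

Our main contribution is to determine what this constraint is worth. On a compact connected space with a metric cost, the optimal number of inner maximizations is
$$\mathcal K=\inf_{r>0}\{N(\beta r)+e^rT\}\tag{1}$$
up to polylogarithmic factors, where $N$ is the packing number. We also determine the complexity of methods that choose their samples without looking at the loss. On an interval of length $\rho\ge\beta$, uniform sampling can need $e^{\rho/\beta}T$ maximizations. The best fixed sampling rule needs about $(\rho/\beta)T$, and the best method needs about $\rho/\beta+T$.

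Several of our tools have earlier sources. Trust regions on which exponential weights change by bounded factors are used in matrix scaling [11, 12] and, as Euclidean balls, in [8, 9]. Our proposal distribution combines Lipschitz envelopes [13] with adaptive rejection sampling [14]. Our constraint solver uses weight doubling [15] in a sampled primal-dual scheme in the spirit of [16, 17]. The new steps are to define the trust region by loss values at landmarks, and to enforce it at a cost proportional to the length of a path through them. The fixed sampling rule is an instance of sensitivity sampling [18]. Its cost turns out to be the *spread* of the data [19], which is bounded by the *maximum diversity* studied in mathematical ecology [20].

Section 2 sets up the oracle model and Section 3 states the complexity results. Section 4 develops the optimal method, Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

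## 2 Problem definition and preliminaries

Let $\hat{\mathbb P}$ be the empirical distribution and let $W_c$ be the optimal transport cost for a ground cost $c$. The unbalanced distance of [1] is
$$\mathrm{UW}(\mathbb P\|\hat{\mathbb P})=\inf_{\bar{\mathbb P}}\{W_c(\mathbb P,\bar{\mathbb P})+\beta D_{KL}(\bar{\mathbb P}\|\hat{\mathbb P})\}.$$
Let $L(\theta,\xi)$ be the loss, with the outlier score of [1] already subtracted, and put
$$f_\lambda(\theta,\zeta)=\max_{\xi\in\Xi}\{L(\theta,\xi)-\lambda c(\xi,\zeta)\}.\tag{2}$$
By [1, Theorem 2], the robust risk $\sup_{\mathbb P}\{\mathbb E_{\mathbb P}L(\theta,\xi)-\lambda\mathrm{UW}(\mathbb P\|\hat{\mathbb P})\}$ equals
$$J(\theta)=\lambda\beta\log\mathbb E_{\hat{\mathbb P}}\exp\big(f_\lambda(\theta,\zeta)/(\lambda\beta)\big).\tag{3}$$
We write $\theta^*$ for a minimizer of $J$ on $\Theta$ and $J^*=J(\theta^*)$.

**Assumption 1.** *The pair $(\Xi,c)$ is a compact metric space.*

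**Assumption 2.** *The set $\Theta$ is a compact convex subset of a Euclidean space of any dimension, with diameter at most $R$. The loss is continuous in $\xi$ and convex in $\theta$, and it has a $\theta$-sub-gradient of norm at most $G$ at every point.*

Under these assumptions, $f_\lambda$ and $J$ are convex and $G$-Lipschitz in $\theta$. The triangle inequality gives
$$|f_\lambda(\theta,\zeta)-f_\lambda(\theta,\zeta')|\le\lambda c(\zeta,\zeta').\tag{4}$$

An *oracle call* at $(\theta,\zeta)\in\Theta\times\Xi$ returns the value in (2), a maximizer, and a sub-gradient of $L$ at that maximizer of norm at most $G$. This vector is also a sub-gradient of $f_\lambda(\cdot,\zeta)$. A method may be randomized, and it knows everything except $L$. It *solves* the problem if, for every admissible loss and oracle, its output satisfies $J(\theta)-J^*\le\epsilon$ with probability at least $2/3$. We count oracle calls only. Throughout,
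$$0<\epsilon\le\min\{\lambda\beta,GR\}/200,\qquad T=(GR/\epsilon)^2.$$

A set is *$t$-separated* if its points are at mutual distance at least $t$. The packing number $N(t)$ is the largest size of a $t$-separated subset of $\Xi$. The maximum diversity of $\Xi$ at scale $\beta$ is
$$D=\sup_{\mu}\Big(\iint e^{-c(\zeta,\zeta')/\beta}\,d\mu(\zeta)\,d\mu(\zeta')\Big)^{-1},$$
where $\mu$ ranges over probability measures on $\Xi$. Implied constants are absolute unless stated otherwise.

## 3 The complexity of unbalanced DRO

### 3.1 General methods

**Theorem 1.** *Let Assumptions 1–2 hold and define $\mathcal K$ by (1).*

1. *There are a set $\Theta$ and a data set of at most $\mathcal K$ points for which every method that solves the problem needs $\Omega(\mathcal K)$ calls.*
2. *If $\Xi$ is connected, then every instance can be solved with $\mathcal K\log^{O(1)}(n\mathcal K)$ calls.*

Appendix 7.1 contains the proof. The two terms of (1) describe a trade-off. A method can spend about $N(\beta r)$ calls to learn the adversarial weights within a factor $e^r$, and it then pays that factor for each useful sample. The same $r$ appears in both terms with no constant lost, so the theorem gives the exact exponent when the complexity is exponential.

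Connectedness cannot simply be dropped. If $\Xi$ consists of $n$ very distant points, then (4) is vacuous and $J$ is within $\lambda\beta\log n$ of the maximum of $n$ unrelated convex functions. Minimizing such a maximum to accuracy $\epsilon'$ takes $\Omega(n(GR/\epsilon')^{2/3})$ calls [9], whereas $\mathcal K\le n+T$. Theorem 3 below covers disconnected spaces through an additional term.

### 3.2 Oblivious methods

Call a method *oblivious* if the second arguments of all its calls are drawn before it sees any answer. These points may depend on the data and on $c$, and the decisions $\theta$ may be adaptive. This class includes minibatching, shuffling, full-gradient passes and importance sampling from a fixed distribution. Define
$$\omega_i=\Big(\sum_{j=1}^ne^{-c(\zeta_i,\zeta_j)/\beta}\Big)^{-1},\qquad\Sigma=\sum_{i=1}^n\omega_i.$$
The number $\Sigma$ is the spread of the data at scale $\beta$ [19].

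**Theorem 2.** *Let Assumptions 1–2 hold.*

1. *An oblivious method that draws $\zeta_i$ with probability $\omega_i/\Sigma$ solves the problem with $O(\Sigma T\log T)$ calls. Moreover, $\Sigma\le D$.*
2. *For some $\Theta$ and data set, every oblivious method needs $\Omega(DT)$ calls.*
3. *For some $\Theta$ and data set, every method that draws its samples independently from $\hat{\mathbb P}$ needs $\Omega(e^{\operatorname{diam}(\Xi)/\beta}T)$ calls.*

See Appendix 7.2 for the proof.

**Comparison with uniform sampling [1].** By (4), the share of the adversarial weight on $\zeta_i$ is at most $\omega_i$. This bound is largest at isolated points, so the rule in Theorem 2 oversamples potential outliers. The third statement uses a single outlier. It shows that the exponential constant in [1] is a real cost of uniform sampling for worst-case losses, although a well-chosen outlier score can make a particular instance easy.

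## 4 Algorithm design

Dividing $c$ by $\beta$ and dividing $L,G,\epsilon$ by $\lambda\beta$ leaves $T$ unchanged. In the two lemmas, the algorithm and the Appendix, we therefore take $\lambda=\beta=1$. We write $f=f_\lambda$ and $F=e^J=\mathbb E_{\hat{\mathbb P}}e^f$. Then $f$ is 1-Lipschitz in $\zeta$, and $GR\le\sqrt T$.

Fix $r\ge1$, and suppose that every $r$-separated subset of the data has at most $N$ points. The first lemma bounds the current weights from above using few calls.

**Lemma 1.** *Let $\delta\in(0,1)$. Suppose that $J(\theta)\ge0$ and $f(\theta,\zeta_i)\le W$ for all $i$, where $W\ge1$. Put $\phi=\max\{f(\theta,\cdot),0\}$. With $O(WN\log(2n/\delta)+e^r/\delta)$ calls, one can find a set $S$ of at most $(W+1)N$ data points, the values of $\phi$ on $S$, and a number $Z$ with the following property. With probability at least $1-2\delta$, the envelope*
$$U(\zeta)=\min_{s\in S}\{\phi(s)+c(s,\zeta)\}$$
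*satisfies $\mathbb E_{\hat{\mathbb P}}e^U\le4e^{r+1}F(\theta)$, and $F(\theta)\le Z\le3F(\theta)$.*

We call the points of $S$ *landmarks*. If another decision $\vartheta$ satisfies $f(\vartheta,s)\le\phi(s)+2$ at every landmark, then (4) gives $f(\vartheta,\cdot)\le U+2$ everywhere. The envelope thus remains useful on a convex set of decisions, which may extend far from $\theta$. The second lemma optimizes over such a set without checking every landmark at every step.

**Lemma 2.** *Let $s_1,\dots,s_m$ be distinct points with $\sum_{j<m}c(s_j,s_{j+1})\le P$, and let $b$ be a known 1-Lipschitz function on them. Let $g\ge0$ be bounded and convex on $\Theta$. Suppose that one call produces an unbiased sub-gradient estimate $\hat g$ with $\mathbb E\|\hat g(\vartheta)\|^2\le MG^2g(\vartheta)$. Suppose also that some unknown $\theta'\in\Theta$ satisfies $g(\theta')\le1$ and $f(\theta',s_j)\le b(s_j)$ for all $j$. Then, for $\delta,\eta\in(0,1]$, a procedure making*
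$$O\Big(\delta^{-4}\big[1+(P+GR)\log m+(1+M)(GR/\eta)^2\big]\Big)$$
*calls returns $\bar\theta$ such that, with probability at least $1-\delta$,*
$$g(\bar\theta)\le g(\theta')+\eta\qquad\text{and}\qquad f(\bar\theta,s_j)\le b(s_j)+1\ \text{ for all }j.$$

The lemmas are proved in Appendices 7.3 and 7.4. The idea behind Lemma 2 is that a violation of size $u$ is visible along a stretch of the path of length proportional to $u$. A random probe therefore detects each violation at a rate proportional to its size. The constraints are needed only to constant accuracy, so $P$ does not multiply $1/\eta$.

Let $\psi_u(x)=e^x$ for $x\le u$, and $\psi_u(x)=e^u(1+x-u)$ for $x>u$. This function is convex and increasing, with $\psi_u\le\exp$ and $\psi_u'\le\min\{e^u,\psi_u\}$.

---

**Algorithm 1:** Landmark trust-region method

**Require:** $r\ge1$, $W=2\log n+r+3$, $E=\lceil2W(W+\log T)\rceil$, $\delta=1/(12E)$, $\eta=\epsilon/(12W)$

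1. By bisection (Appendix 7.5), find $\theta_0$ and subtract a constant from the loss so that $0\le J^*\le J(\theta_0)\le\log n+r+2$.
2. **for** $k=0,\dots,E-1$ **do**
3. &emsp;Apply Lemma 1 at $\theta_k$ to obtain $S,\phi,U,Z$.
4. &emsp;Set $g(\vartheta)=Z^{-1}\mathbb E_{\hat{\mathbb P}}\,\psi_{U(\zeta)+2}(f(\vartheta,\zeta))$.
5. &emsp;Obtain $\theta_{k+1}$ from Lemma 2, with $b=\phi+1$ on $S$ and with $\hat g$ sampled in proportion to $e^{U(\zeta_i)}$.
6. **end for**; return $\theta_E$.

---

The guarantee depends only on the geometry of the given data. We state it in the original units.

**Theorem 3.** *Let Assumptions 1–2 hold and let $r\ge1$. Suppose that every $\beta r$-separated subset of the data has at most $N$ points. Suppose also that there is a finite tree with vertices in $\Xi$ and total $c$-length $\Lambda$ such that every data point is within $\beta r$ of a vertex. Then Algorithm 1 solves the problem with*
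$$(N+\Lambda/\beta+e^rT)\,\big(r+\log(nT)\big)^{O(1)}$$
*calls.*

Appendix 7.5 gives the proof.

**Algorithmic comparison with ball acceleration [8, 9].** Those methods keep the weights stable by confining $\theta$ to a small Euclidean ball, and they pass over the data whenever the ball moves. Our trust region always extends a fraction $1/W$ of the way to $\theta^*$, so polylogarithmically many regions suffice.

This is useful even without transport. For losses in $[0,B]$, let $\Xi$ be the data set and put $c=B/\lambda$ between distinct points. Then $f_\lambda=L$, and Theorem 3 solves KL-penalized DRO at temperature $\tau=\lambda\beta$ with $\tilde O(n(1+B/\tau)+T)$ calls. The coefficient of $n$ depends on $GR/\epsilon$ only through logarithms. When $B/\tau$ is large, the bound of [8] can still be smaller.

## 5 Examples

### 5.1 Fixed dimension

Let $\Xi$ be a ball of radius $\rho\ge\beta$ in a $d$-dimensional normed space, and allow constants and powers of logarithms to depend on $d$. Volume comparison gives $(\rho/t)^d\le N(t)\le(1+2\rho/t)^d$. Only values $r\le\log\mathcal K$ matter in (1), so $\mathcal K=\tilde\Theta((\rho/\beta)^d+T)$.

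The uniform measure shows that $D=\Omega((\rho/\beta)^d)$. A partition into at most $N(\beta)$ cells of diameter at most $2\beta$ shows that $D\le e^2N(\beta)$.

### 5.2 High dimension

Let $\Xi$ be a Euclidean ball of radius $\rho$ in dimension $d\ge e^{\sqrt2\rho/\beta}T$. Orthogonal vectors give $N(\sqrt2\rho)\ge d$, so $\mathcal K\ge e^{\sqrt2\rho/\beta}T$. Two independent draws from any distribution on the ball are at mean distance at most $\sqrt2\rho$. Jensen's inequality then gives $D\le e^{\sqrt2\rho/\beta}$, so oblivious sampling is nearly optimal here.

Table 1: Worst-case number of inner maximizations on a ball of radius $\rho$.

| Sampling | Fixed dimension | High dimension |
|---|---|---|
| Uniform | $\Omega(e^{2\rho/\beta}T)$ | $\Omega(e^{2\rho/\beta}T)$ |
| Best oblivious | $\tilde\Theta((\rho/\beta)^d\,T)$ | $\tilde\Theta(e^{\sqrt2\rho/\beta}T)$ |
| Best adaptive | $\tilde\Theta((\rho/\beta)^d+T)$ | $\tilde\Theta(e^{\sqrt2\rho/\beta}T)$ |

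## 6 Conclusion

We determined the oracle complexity of UOT-penalized DRO for metric costs on connected spaces, up to polylogarithmic factors, and the price of choosing samples in advance. Neither depends on the magnitude of the loss. We assumed exact inner maximization, did not count distance computations, and did not optimize the logarithms.

The upper bounds use the cost only through (4). They therefore apply to any continuous cost, with geometry measured in the pseudometric $\sup_\xi|c(\xi,\zeta)-c(\xi,\zeta')|$. We do not claim that they are then sharp, and the exact complexity for the squared Euclidean cost remains open.

## 7 Appendix

Recall that $\lambda=\beta=1$ throughout.

### 7.1 Proof of Theorem 1

**Upper bound.** Put $r=1+\log(\mathcal K/T)\ge1$. Some $r'$ satisfies $N(r')+e^{r'}T\le2\mathcal K$. Then $r'\le r$, so $N(r)\le2\mathcal K$.

Take a maximal $r$-separated subset of $\Xi$. The open balls of radius $r$ around its points cover $\Xi$. Since $\Xi$ is connected, so is their intersection graph, and a spanning tree of this graph has length at most $2rN(r)$. Theorem 3 now gives the claim.

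**Lower bound.** All our hard instances use
$$\gamma=100\epsilon\le\tfrac12,\qquad k=\lfloor T/40000\rfloor\ge1,\qquad\Theta=[-\gamma/G,\gamma/G]^k,$$
and independent uniform signs $\sigma_1,\dots,\sigma_k$. The diameter of $\Theta$ is $2\gamma\sqrt k/G\le R$. The losses will be 1-Lipschitz in $\xi$. Hence $f=L$, and the oracle may return $\zeta$ itself as the maximizer. The following lemma embeds the hard function of [21] at one data point.

**Lemma 3.** *Suppose that $\sum_{j\ne i}e^{-c(\zeta_i,\zeta_j)}\le1/e$. There is a random loss on which every method that solves the problem makes, in expectation, at least $k/6$ calls at distance less than $1/2$ from $\zeta_i$.*

*Proof.* Put $\chi(\theta)=G\max_l\sigma_l\theta_l$ and
$$L(\theta,\xi)=(1-2t)_+\,\chi(\theta)-(t-\tfrac12)_+,\qquad t=c(\xi,\zeta_i).$$
Since $|\chi|\le1/2$, this loss is 1-Lipschitz in $\xi$. The other data points are at distance at least 1 from $\zeta_i$, so $nF=e^\chi+C$ with a constant $C\in[0,1]$. The minimum of $\chi$ is $-\gamma$. Thus $\chi(\theta)\ge0$ implies
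$$J(\theta)-J^*\ge(1-e^{-\gamma})/2>\epsilon,$$
and a successful output has $\sigma_l\theta_l<0$ for every $l$.

Calls with $t\ge1/2$ reveal nothing about $\sigma$. On other calls, let the oracle scan the coordinates in order of decreasing $|\theta_l|$ and reveal their signs. It stops at the first $l$ with $\sigma_l=\operatorname{sign}\theta_l$, where $\operatorname{sign}0=1$, or at the last coordinate if there is none. The coordinate at which it stops attains the maximum in $\chi$ and supplies the answer.

Each newly revealed sign stops the scan with probability at least $1/2$. A call therefore reveals at most two new signs in expectation. If any sign stays hidden, the output fails with conditional probability at least $1/2$. Success with probability $2/3$ thus requires all $k$ signs to be revealed with probability at least $1/3$, which gives the bound. ∎

With $n=1$, Lemma 3 shows that $\Omega(T)$ calls are needed. Put $r=\log(\mathcal K/(2T))$. If $r<2$, then $\mathcal K=O(T)$ and we are done. Otherwise (1) gives $N(r)\ge\mathcal K-e^rT=e^rT$.

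Let $p=\lfloor e^r\rfloor$. Take as data an $r$-separated set of $kp$ points, divided into $k$ blocks of size $p$. In each block, independently mark one uniformly chosen point as heavy. Define
$$\chi_j(\theta)=\begin{cases}r/2-1+G\sigma_l\theta_l&\text{if $\zeta_j$ is the heavy point of block }l,\\-r/2&\text{if $\zeta_j$ is not heavy,}\end{cases}$$
and
$$L(\theta,\xi)=\sum_j\big(1-2c(\xi,\zeta_j)/r\big)_+\,\chi_j(\theta).$$
The summands are nonzero only on disjoint open balls of radius $r/2$. Each is 1-Lipschitz because $|\chi_j|\le r/2$. If $\xi$ and $\xi'$ lie in the balls around different points $\zeta_j$ and $\zeta_{j'}$, then
$$|L(\theta,\xi)-L(\theta,\xi')|\le r-c(\xi,\zeta_j)-c(\xi',\zeta_{j'})\le c(\xi,\xi').$$
So $L$ is 1-Lipschitz in $\xi$ and satisfies Assumption 2. Each call depends on at most one $\chi_j$, and we may let it reveal that entire function.

Suppose that a method makes $K\le kp/40$ calls. At most $2K/p$ blocks have more than $p/2$ of their points probed. Each of the first $\lfloor p/2\rfloor$ points probed in a block is heavy with conditional probability at most $2/p$. The expected number of heavy points found is therefore at most $4K/p\le k/10$.

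Given the transcript, the signs of the remaining blocks are uniform. The fraction of coordinates of the output with $\sigma_l\theta_l\ge0$ thus has mean at least $0.45$. It is at least $1/8$ with probability at least $(0.45-0.125)/0.875>1/3$.

Finally, $F$ is proportional to
$$\Phi(\theta)=(p-1)e^{1-r}+\frac1k\sum_le^{G\sigma_l\theta_l}\le5.$$
On the event just described,
$$J(\theta)-J^*\ge\frac{\Phi(\theta)-\min\Phi}{5}\ge\frac{1-e^{-\gamma}}{40}\ge\frac{\gamma}{80}>\epsilon.$$
Hence more than $kp/40=\Omega(\mathcal K)$ calls are needed. ∎

### 7.2 Proof of Theorem 2

**Part 1.** By symmetry and $2\omega_i\omega_j\le\omega_i^2+\omega_j^2$,
$$\sum_{i,j}e^{-c(\zeta_i,\zeta_j)}\omega_i\omega_j\le\sum_i\omega_i^2\sum_je^{-c(\zeta_i,\zeta_j)}=\Sigma.$$
The measure with weights $\omega_i/\Sigma$ therefore shows that $D\ge\Sigma$. This inequality is also a case of the main theorem of [20].

By (4), $nF(\theta)\ge e^{f(\theta,\zeta_i)}/\omega_i$. If $i$ is drawn with probability $\omega_i/\Sigma$, then $w=\Sigma e^{f(\theta,\zeta_i)}/(n\omega_i)$ has mean $F(\theta)$ and lies in $[0,\Sigma F(\theta)]$.

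Run $K=\lceil900T\rceil$ projected sub-gradient steps as follows. At $\theta_t$, let $Z_t$ be the average of $O(\Sigma\log T)$ copies of $w$. By Chernoff's bound, $F(\theta_t)/Z_t\in[1/2,2]$ except with probability $1/(10K)$. For the analysis, replace $Z_t$ by $F(\theta_t)$ whenever this fails. The run is then altered with probability at most $1/10$.

As the step direction, use the average of $w\,\partial f/Z_t$ over $\lceil\Sigma\rceil$ fresh draws. Its conditional mean is $F(\theta_t)/Z_t$ times a sub-gradient of $J$, and its second moment is at most $8G^2$. With step size $\alpha$, the usual telescoping argument gives
$$\tfrac12\,\mathbb E\sum_t(J(\theta_t)-J^*)\le R^2/(2\alpha)+4\alpha G^2K.$$
For $\alpha=R/(G\sqrt{8K})$, the average iterate has expected error at most $6GR/\sqrt K\le\epsilon/5$. By Markov's inequality, the total failure probability is at most $1/5+1/10<1/3$.

**Part 2.** Choose $\mu$ with $\iint e^{-c}\,d\mu\,d\mu\le2/D$, and draw $\lceil D/(4e)\rceil$ independent points from it. For each $i$, the sum $\sum_{j\ne i}e^{-c(\zeta_i,\zeta_j)}$ has mean at most $1/(2e)$. In some realization, at least half of these sums are at most $1/e$. Keep the corresponding points as the data, so that $n\ge D/(8e)$.

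The open balls of radius $1/2$ around these points are disjoint. For an oblivious method with $K$ calls, one ball receives at most $K/n$ calls in expectation, whatever the loss. Lemma 3 at its center gives $K\ge nk/6=\Omega(DT)$.

**Part 3.** Let $\Delta=\operatorname{diam}(\Xi)$ and take two points at distance $\Delta$. Place $\zeta_1$ at one of them and $\lfloor e^{\Delta-1}\rfloor$ data points at the other. Lemma 3 applies to $\zeta_1$, which is sampled with probability $1/n\le e^{1-\Delta}$. Hence $K\ge e^{\Delta-1}k/6$. ∎

### 7.3 Proof of Lemma 1

Start with one data point in $S$. Repeatedly draw $\zeta_i$ with probability proportional to $e^{U(\zeta_i)}$, using the current envelope, and query it. Add it to $S$ if
$$U(\zeta_i)\ge\phi(\zeta_i)+r+1.\tag{5}$$
Stop after $\ell=\lceil\log_2(n/\delta)\rceil$ consecutive draws without an addition. Since $\phi$ is 1-Lipschitz, we have $U\ge\phi$, with equality on $S$. In particular, no point is added twice.

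If $s$ enters before $s'$, then (5) gives $\phi(s)+c(s,s')\ge\phi(s')+r+1$. Landmarks with the same value of $\lfloor\phi\rfloor$ are therefore $r$-separated. As $0\le\phi\le W$ on the data, $|S|\le(W+1)N$. This stage uses $O(WN\ell)$ calls.

The procedure passes through at most $n$ sets $S$. The probability that it stops at a set for which (5) has probability at least $1/2$ is at most $n2^{-\ell}\le\delta$. Otherwise, at least half of $\mathbb E_{\hat{\mathbb P}}e^U$ comes from points where (5) fails, and
$$\mathbb E_{\hat{\mathbb P}}e^U\le2e^{r+1}\mathbb E_{\hat{\mathbb P}}e^\phi\le2e^{r+1}(1+F(\theta))\le4e^{r+1}F(\theta).$$

Under the final sampling distribution, the variable $e^{f(\theta,\zeta)-U(\zeta)}\,\mathbb E_{\hat{\mathbb P}}e^U$ has mean $F(\theta)$ and lies in $[0,4e^{r+1}F(\theta)]$. By Chebyshev's inequality, the average of $\lceil16e^{r+1}/\delta\rceil$ fresh copies is within $F(\theta)/2$ of its mean, except with probability $\delta$. Let $Z$ be twice this average. ∎

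### 7.4 Proof of Lemma 2

**The procedure.** Put $v_j(\vartheta)=f(\vartheta,s_j)-b(s_j)$. Since $v_j(\theta')\le0$, we have $v_j\le GR$ on $\Theta$. Place the landmarks on the line at $x_1=0$ and $x_{j+1}=x_j+c(s_j,s_{j+1})$, and let $H=P+GR$.

Define $v(\vartheta,x)$ on $[0,H]$ by interpolating the values $v_j(\vartheta)$ linearly and extending them as a constant beyond $x_m$. This function is 2-Lipschitz in $x$, and two calls evaluate it.

Let $A=48/\delta$ and $\nu^2=(M+A^2)G^2$. We run $K$ steps with step size $\alpha$, where
$$K=\Big\lceil\max\Big\{\frac{96H\log m}{\delta},\Big(\frac{10\nu R}{\eta\delta}\Big)^2\Big\}\Big\rceil,\qquad\alpha=\frac{R}{\nu\sqrt K}.$$
Start from any $\vartheta_1\in\Theta$, and give each landmark weight 1. Let $\pi_t$ denote the normalized weights at step $t$. Each step has two parts.

1. Draw $j\sim\pi_t$ and set
$$d_t=\hat g(\vartheta_t)+A\,\mathbf 1\{v_j(\vartheta_t)>0\}\,\partial f(\vartheta_t,s_j),\qquad\vartheta_{t+1}=\operatorname{Proj}_\Theta(\vartheta_t-\alpha d_t).$$
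2. Independently draw $X$ uniformly from $[0,H]$. Double the weight of every $j$ with $0\le X-x_j<v(\vartheta_t,X)/4$.

The output $\bar\theta$ is the average of $\vartheta_1,\dots,\vartheta_K$. Each step uses at most four calls.

**The objective.** Write $u_{t,j}=v_j(\vartheta_t)_+$, $z_t=\sum_j\pi_{t,j}u_{t,j}$, and $\kappa=\nu R/\sqrt K\le\eta\delta/10$. The conditional mean $\bar d_t$ of $d_t$ is a sub-gradient at $\vartheta_t$ of $g+A\sum_j\pi_{t,j}(v_j)_+$. The value of this function at $\theta'$ is $g(\theta')$. Hence
$$\sum_t\big[g(\vartheta_t)+Az_t-g(\theta')\big]\le\frac{R^2}{2\alpha}+\frac\alpha2\sum_t\|d_t\|^2+\sum_t\langle\bar d_t-d_t,\vartheta_t-\theta'\rangle.\tag{6}$$

Let $Y=K^{-1}\mathbb E\sum_t[g(\vartheta_t)+Az_t]$ and $V=\sum_t\mathbb E\|d_t\|^2$. The moment assumption gives
$$V/K\le2MG^2Y+2A^2G^2\le2\nu^2\max\{Y,1\}.$$
Taking expectations in (6) yields $Y\le1+\kappa/2+\kappa\max\{Y,1\}$. Therefore $Y\le2$ and $V\le4\nu^2K$.

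The last sum in (6) is a martingale whose second moment is at most $R^2V$. By convexity of $g$,
$$\mathbb E\big(g(\bar\theta)-g(\theta')\big)_+\le\frac1K\Big(\frac{R^2}{2\alpha}+\frac{\alpha V}2+R\sqrt V\Big)\le5\kappa\le\frac{\eta\delta}2.\tag{7}$$

**The constraints.** Let $I_{t,j}$ indicate that weight $j$ doubles at step $t$, and let $q_{t,j}$ be its conditional mean. We use the 2-Lipschitz property in both directions. If $0\le X-x_j<u_{t,j}/6$, then $I_{t,j}=1$, and this interval lies in $[0,H]$. Conversely, $I_{t,j}=1$ implies $0\le X-x_j<u_{t,j}/2$. Thus
$$\frac{u_{t,j}}{6H}\le q_{t,j}\le\frac{u_{t,j}}{2H}.\tag{8}$$

The total weight starts at $m$ and is multiplied by $1+\sum_j\pi_{t,j}I_{t,j}$ at step $t$. It bounds each individual weight, so
$$(\log2)\max_j\sum_tI_{t,j}\le\log m+\sum_t\sum_j\pi_{t,j}I_{t,j}.\tag{9}$$

The conditional mean of $2^{-I_{t,j}}$ is $1-q_{t,j}/2\le e^{-q_{t,j}/2}$. Consequently, $\exp\sum_t(q_{t,j}/2-I_{t,j}\log2)$ has mean at most 1. Summing over $j$ and applying Jensen's inequality gives
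$$\mathbb E\max_j\sum_t\big(q_{t,j}/2-I_{t,j}\log2\big)\le\log m.\tag{10}$$

Combining (8)–(10), we obtain
$$\frac1{12H}\,\mathbb E\max_j\sum_tu_{t,j}\le2\log m+\frac1{2H}\,\mathbb E\sum_tz_t.$$
Since $g\ge0$ and $Y\le2$, we have $\mathbb E\sum_tz_t\le2K/A$. Convexity of $(v_j)_+$ now gives
$$\mathbb E\max_jv_j(\bar\theta)_+\le\frac{24H\log m}{K}+\frac{12}A\le\frac\delta2.\tag{11}$$
Markov's inequality, applied to (7) and (11), proves the lemma. ∎

### 7.5 Proof of Theorem 3

Any set $S$ of data points can be ordered into a path of length at most
$$P=2(\Lambda+r|S|).\tag{12}$$
To do so, attach each point of $S$ to a nearest vertex of the tree and shortcut a depth-first traversal. We use this order in every application of Lemma 2.

**Initialization.** Let $S_0$ be a maximal $r$-separated subset of the data. Put $\Gamma(\theta)=\max_{s\in S_0}f(\theta,s)$ and $\Gamma^*=\min_\Theta\Gamma$. Evaluating $\Gamma$ takes at most $N$ calls. Store any $\theta\in\Theta$, and set $b_+=\Gamma(\theta)$ and $b_-=b_+-GR\le\Gamma^*$.

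While $b_+-b_->1$, run the procedure of Lemma 2 on $S_0$ with $g=0$, $M=0$, $\eta=1$ and the constant function $b=(b_-+b_+)/2$. If its output satisfies $\Gamma\le b+1$, store that output and set $b_+=b$. Otherwise set $b_-=b$.

A test with $b\ge\Gamma^*$ passes with probability at least $1-\delta$, and there are at most $E$ tests. Except with probability $E\delta$, we end with $b_-\le\Gamma^*$ and a stored point $\theta_0$ with $\Gamma(\theta_0)\le b_-+2$.

By (3) and (4), $\Gamma-\log n\le J\le\Gamma+r$. Subtracting $b_--\log n$ from the loss therefore gives the inequalities in line 1 of Algorithm 1. Since $f(\theta,\zeta_i)\le J(\theta)+\log n$, it follows that
$$J(\theta)\le J(\theta_0)+1\quad\Longrightarrow\quad f(\theta,\zeta_i)\le W\ \text{ for all }i.\tag{13}$$

**One iteration.** Suppose that $J(\theta_k)\le J(\theta_0)+1$. By (13), Lemma 1 applies, and we condition on its success. Write $\bar U=\mathbb E_{\hat{\mathbb P}}e^U$, draw $\zeta$ from $e^U\hat{\mathbb P}/\bar U$, and set
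$$\hat g(\vartheta)=\frac{\bar U}{Z}\,e^{-U(\zeta)}\,\psi'_{U(\zeta)+2}(f(\vartheta,\zeta))\,\partial f(\vartheta,\zeta).$$
This is an unbiased sub-gradient of $g$. Since $(\psi_u')^2\le e^u\psi_u$,
$$\mathbb E\|\hat g(\vartheta)\|^2\le\frac{e^2\bar U}{Z}G^2g(\vartheta)\le4e^{r+3}G^2g(\vartheta).$$
We may thus take $M=4e^{r+3}$.

Let $\theta'=(1-1/W)\theta_k+\theta^*/W$. By convexity and (13), every $s\in S$ satisfies
$$f(\theta',s)\le(1-1/W)\phi(s)+1\le b(s).$$
Also, $g(\theta')\le F(\theta')/Z\le F(\theta_k)/Z\le1$. All the hypotheses of Lemma 2 hold.

When that lemma succeeds, $f(\theta_{k+1},s)\le\phi(s)+2$ on $S$. By (4), $f(\theta_{k+1},\cdot)\le U+2$ everywhere. The truncation is then inactive at $\theta_{k+1}$, so $F(\theta_{k+1})=Zg(\theta_{k+1})$. Convexity of $F$ gives
$$F(\theta_{k+1})\le F(\theta')+\eta Z\le\Big(1-\frac1W+3\eta\Big)F(\theta_k)+\frac{F(\theta^*)}W.$$
In terms of $a_k=F(\theta_k)/F(\theta^*)-1$, this implies
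$$a_{k+1}\le\Big(1-\frac1{2W}\Big)a_k+\frac\epsilon{4W}.$$

**Convergence.** As long as no subroutine fails, induction gives $a_k\le e^{-k/(2W)}a_0+\epsilon/2$. In particular, $J(\theta_k)\le J(\theta_0)+1$, which is the hypothesis needed for the next iteration.

The initial gap $J(\theta_0)-J^*$ is at most $\min\{W,GR\}$. Hence $a_0\le GRe^W=\epsilon\sqrt T\,e^W$. By the choice of $E$,
$$J(\theta_E)-J^*\le a_E\le\epsilon/\sqrt T+\epsilon/2\le\epsilon.$$
The total failure probability is at most $E\delta+3E\delta=1/3$.

**Number of calls.** The quantities $W$, $E$ and $1/\delta$ are polynomial in $r+\log(nT)$. Each application of Lemma 1 costs $N+e^r$ times such a polynomial. By (12), $|S|\le(W+1)N$ and $GR\le\sqrt T$, each application of Lemma 2 costs $\Lambda+N+e^rT$ times such a polynomial. There are $O(E)$ applications and evaluations of $\Gamma$ in all. The resulting budget can be exceeded only after a failure, in which case we stop the algorithm. ∎
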